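# From Almost Envy-Free to Envy-Free: The Relative Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of fairness compares the best fair allocation with an optimum that may be arbitrarily unfair, and it has the same order for EF1, EFM and EFX. We ask how much must be lost when the starting allocation is already almost envy-free. Throughout, there are $n$ agents with additive utilities.

For divisible goods, every allocation that is envy-free up to a factor $\alpha$ can be replaced by an envy-free allocation in which no agent loses more than a factor $\exp\sqrt{2\ln\alpha\ln n}$. For fixed $\alpha>1$ this is tight up to polylogarithmic factors, even for social welfare. For indivisible goods, every $\alpha$-approximate EF$k$ allocation can be replaced by an exact one at a per-agent loss of
$$\widetilde O(k)\cdot\exp\sqrt{2\ln\alpha\ln n+(\ln n)^2/(k+1)}.$$
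For fixed $\alpha>1$ and at most polylogarithmic $k$, the exponent is tight up to a constant factor. It is tight up to $1+o(1)$ if moreover $k\to\infty$ and $k/\ln n$ tends to $0$ or $\infty$. For mixed goods, an allocation that is envy-free up to one indivisible good can be replaced by a partial EFM allocation at a per-agent loss of $\widetilde O(n^{2/3})$. The corresponding welfare loss for EFXM is $\Theta(n)$ under unscaled utilities.

## 1 Introduction

An allocation is *envy-free (EF)* if no agent prefers another agent's bundle to her own. This can always be achieved with divisible goods. With indivisible goods, one allows envy that disappears after removing some good (EF1), some $k$ goods (EF$k$), or any good (EFX) from the envied bundle [Lipton et al., 2004; Caragiannis et al., 2019b]. When both kinds of goods are present, EFM and EFXM extend EF1 and EFX by forbidding all envy towards a bundle with a divisible part [Bei et al., 2021a; Nishimura and Sumita, 2023].

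The usual measure of what these requirements cost is the *price of fairness*: the worst-case ratio of the optimal social welfare to the best welfare of a fair allocation [Bertsimas et al., 2011; Caragiannis et al., 2012]. Following Bei et al. [2021b], Barman et al. [2020] and Bu et al. [2022], Li et al. [2024] completed its asymptotic determination. For each of EF1, EFX, EFM and EFXM, it is $\Theta(\sqrt n)$ with scaled utilities and $\Theta(n)$ with unscaled utilities. From the matching prices, which include the exact values for two agents, Li et al. suggest that EFM behaves like EFX.

These ratios are attained on instances whose optimum is extremely unfair. They do not say whether welfare is lost in removing gross unfairness or in removing the last traces of envy. Nor do they say what one notion costs relative to another *on the same instance*, which is what matters when choosing between notions.

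This paper addresses both questions. Call an allocation *$(\alpha,\ell)$-EF* if it is envy-free up to a factor $\alpha$ after removing at most $\ell$ indivisible goods from the envied bundle. The *relative price* of a fairness notion is its price of fairness with the best $(\alpha,\ell)$-EF allocation as the benchmark. Let
$$\Lambda=\sqrt{2\ln\alpha\,\ln n+\frac{(\ln n)^2}{k+1}} .$$

**Theorem 1.1.** *Consider indivisible goods, $n\ge2$ agents with additive utilities, and an integer $k\ge1$.*

*(a) For all $\alpha\ge1$ and $\ell\ge0$, every $(\alpha,\ell)$-EF allocation can be replaced by a complete EF$k$ allocation in which each agent loses a factor of at most $O((\ell+1)\log^8 n)\,e^{\Lambda}$.*

*(b) Fix $\alpha>1$ and $C>0$, and let $k\le\ell\le(\ln n)^C$. For both scaled and unscaled utilities, the relative price of EF$k$ is $e^{\Theta(\Lambda)}$ as $n\to\infty$. It is $e^{(1+o(1))\Lambda}$ if $k\to\infty$ and $k/\ln n$ tends to $0$ or $\infty$.*

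Table 1 lists the results for fixed parameters. The notation $\widetilde O$ hides powers of $\log n$.

**Table 1: Relative Prices for Unscaled Utilities, Fixed $\alpha>1$ and Fixed $K=k+1$**

| Goods | Benchmark | Target | Lower bound | Upper bound |
|---|---|---|---|---|
| Divisible | $(\alpha,0)$ | EF | $\Omega(e^{\sqrt{2\ln\alpha\ln n}}/\log n)$ (Thm. 3.2) | $e^{\sqrt{2\ln\alpha\ln n}}$ (Thm. 3.1) |
| Indivisible | $(\alpha,k)$ or $(1,k+1)$ | EF$k$ | $\Omega(n^{e^{-3/\sqrt K}/\sqrt K})$ (Thm. 4.5) | $\widetilde O(n^{1/\sqrt K})$ (Thm. 4.1) |
| Indivisible / mixed | $(\alpha,1)$ or $(1,2)$ | EF1 / EFM | $\Omega(\sqrt n)$ (Prop. 4.6) | $\widetilde O(n^{2/3})$ (Thms. 4.1, 4.4) |
| Indivisible / mixed | $(1,1)$ | EFX / EFXM | $n-1$ (Prop. 4.6) | $O(n)$ [Bu et al., 2022; Li et al., 2024] |

Four consequences deserve mention.

- **Exactness is costly, but subpolynomially so, for divisible goods.** Removing an envy factor of $1.01$ can cost more than any power of $\log n$, and never costs a power of $n$. For $\alpha=1+\varepsilon$ with $1/n\le\varepsilon\le1/\ln n$, the unscaled relative price is $1+\Theta(\sqrt{\varepsilon\ln n})$.
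- **The last good has a polynomial price.** For fixed $k$, the cost of passing from EF$(k+1)$ to EF$k$ lies between two powers of $n$. Both exponents are $(1+o(1))/\sqrt k$ as $k$ grows. The direct construction, with one agent objecting to each set of $k+1$ goods, gives only the exponent $1/(k+1)$.
- **EFM and EFXM separate.** Against the benchmark $(1,1)$ with unscaled utilities, EFXM costs the full $\Theta(n)$, while EFM costs $\widetilde O(n^{2/3})$.
- **The new upper bounds hold for every agent separately.** They therefore apply at once to utilitarian, Nash and egalitarian welfare.

The loss comes from a cascade. Agents who have been made poorer envy bundles they previously accepted, which forces a larger loss on the owners of those bundles. A large loss can only be forced on a group by a much larger group, so the cascade must end. The quantity $\Lambda$ measures how far it can run.

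For fixed $k$ we do not determine the exact exponent. In particular, for EF1 and EFM a gap between $1/2$ and $2/3$ remains.

### 1.1 Additional Related Work

The closest results are those of Li et al. [2024] and Bu et al. [2022]. To our knowledge, the only upper bounds previously available for the relative price were the ordinary prices $O(\sqrt n)$ and $O(n)$. For a constant number of agents, Bu et al. compute approximately EF1 or EFX allocations whose welfare is at least that of every exactly fair allocation. We bound the cost of going in the opposite direction. Amanatidis et al. [2018] compare approximate fairness notions by asking what one notion implies about another for a fixed allocation.

Several papers convert an arbitrary allocation into a fair one while retaining a constant fraction of its Nash welfare [Caragiannis et al., 2019a; Barman and Suzuki, 2024; Lim and Teh, 2026]. This controls the geometric mean of the losses, whereas we control the largest loss. From this line of work we borrow the idea of cutting new bundles out of the original ones. We also use the minimal envied subsets of Chaudhury et al. [2021] and the discretization-with-limit argument of Li et al. [2024].

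The growth rate $2^{\Theta(\sqrt{\log n})}$ appears in a different problem studied by Abebe et al. [2020], the population monotonicity of Nash bargaining in matching markets. Our question also resembles the conversion of approximately incentive-compatible mechanisms into exact ones [Daskalakis and Weinberg, 2012].

## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents, a finite set $M$ of indivisible goods, and a finite set $D$ of homogeneous divisible goods, each available in one unit.

**Utilities.** A bundle $A_i=(M_i,\mathbf x_i)$ consists of a set $M_i\subseteq M$ and a vector $\mathbf x_i\in[0,1]^D$. Each utility function $u_i$ is non-negative and additive, and it is linear in the divisible goods. Utilities are *scaled* if $u_i(M\cup D)=1$ for all $i$, and *unscaled* if this is not required.

**Allocations.** An allocation $\mathcal A=(A_1,\dots,A_n)$ uses no more than the supply of any good. It is *complete* if it uses all of the supply. Partial allocations are allowed unless stated otherwise. The social welfare is $\mathsf{SW}(\mathcal A)=\sum_iu_i(A_i)$.

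**Fairness Notions.** The first definition describes our benchmarks.

**Definition 2.1.** Let $\alpha\ge1$ and let $\ell\ge0$ be an integer. An allocation is *$(\alpha,\ell)$-EF* if for all $i,j$ there is $S\subseteq M_j$ with $|S|\le\ell$ and
$$\alpha\,u_i(A_i)\ge u_i(A_j)-u_i(S).$$

Thus $(1,0)$-EF is envy-freeness. For indivisible goods, $(1,k)$-EF is EF$k$. For mixed goods, $(1,1)$-EF is the guarantee known for maximum Nash welfare allocations [Nishimura and Sumita, 2023].

**Definition 2.2.** An allocation is *EFM$_k$* if it is $(1,k)$-EF and $u_i(A_i)\ge u_i(A_j)$ for all $i,j$ with $\mathbf x_j\ne\mathbf 0$. The case $k=1$ is *EFM*. An EFM allocation is *EFXM* if $u_i(A_i)\ge u_i(A_j)-u_i(g)$ for all $i,j$ and all $g\in M_j$. When $D=\emptyset$, EFXM is called *EFX*.

### 2.1 Relative Price of Fairness

**Definition 2.3.** The *relative price* of a fairness notion $P$ is
$$\mathsf{RP}_P(n,\alpha,\ell)=\sup\frac{\max\{\mathsf{SW}(\mathcal A):\mathcal A\text{ is }(\alpha,\ell)\text{-EF}\}}{\max\{\mathsf{SW}(\mathcal B):\mathcal B\text{ satisfies }P\}},$$
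where $0/0=1$. The supremum is over instances with at most $n$ agents. We take $M=\emptyset$ for EF, and $D=\emptyset$ for EF$k$ and EFX.

We say that $\mathcal B$ has *loss at most $R$* relative to $\mathcal A$ if $u_i(B_i)\ge u_i(A_i)/R$ for every agent $i$. Bounds on the loss imply bounds on the relative price.

For unscaled lower bounds it suffices to consider one agent. Suppose that every allocation satisfying $P$ gives some agent at most a $1/R$ fraction of her positive benchmark utility. Multiplying her utility function by a large constant affects none of the fairness notions, so the relative price is at least $R$.

## 3 Divisible Goods

In this section $M=\emptyset$ and $\alpha>1$. Define
$$\Phi(n,\alpha)=\min_{L\in\{1,2,\dots\}}\alpha^{(L-1)/2}\,n^{1/L}.$$
The AM–GM inequality and the choice $L=\lceil\sqrt{2\ln n/\ln\alpha}\,\rceil$ give
$$\alpha^{-1/2}e^{\sqrt{2\ln\alpha\ln n}}\le\Phi(n,\alpha)\le e^{\sqrt{2\ln\alpha\ln n}}.$$

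**Theorem 3.1.** *For every $(\alpha,0)$-EF allocation $\mathcal A$ of divisible goods, there is a complete envy-free allocation with loss at most $\Phi(n,\alpha)$ relative to $\mathcal A$.*

*Proof.* An agent with $u_i(A_i)=0$ values every $A_j$ at zero. Set these agents and their bundles aside. Normalize the other agents so that $u_i(A_i)=1$, and hence $u_i(A_j)\le\alpha$.

Regard each remaining bundle $A_j$ as a single divisible good, and give each remaining agent a budget of $1$. Every agent values some good and every good is valued by some agent, so this linear market has an equilibrium [Eisenberg and Gale, 1959]. That is, there are prices $p_j>0$ and shares $z_{ij}\ge0$ such that $\sum_iz_{ij}=1$, $\sum_jp_jz_{ij}=1$, and $z_{ij}>0$ only if $j$ maximizes $u_i(A_j)/p_j$.

Each agent receives a best bundle of price $1$, so the allocation is envy-free. Agent $i$ obtains $\max_ju_i(A_j)/p_j\ge1/p_i$. If $z_{ij}>0$, then $\alpha/p_j\ge1/p_i$, that is, $p_j\le\alpha p_i$. Therefore, for every $t\ge1$,
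$$\sum_jp_j^{t+1}=\sum_i\sum_j(p_jz_{ij})\,p_j^{t}\le\alpha^t\sum_ip_i^t .$$
Since $\sum_jp_j\le n$, induction gives $\sum_jp_j^L\le\alpha^{L(L-1)/2}n$ for all $L$. Hence every price is at most $\Phi(n,\alpha)$. Finally, divide all unallocated goods equally among all $n$ agents. This preserves envy-freeness. ∎

The next theorem shows that no other method does substantially better.

**Theorem 3.2.** *The relative price $\mathsf{RP}_{\rm EF}(n,\alpha,0)$ is*

*(a) at least $\Phi(n,\alpha)/(4+\log_2n)$ for unscaled utilities;*

*(b) $\Omega\big(\alpha^{-3/2}e^{\sqrt{2\ln\alpha\ln n}}/\log^2n\big)$ for scaled utilities;*

*(c) at least $e^{\sqrt{\ln\alpha\ln n}/10}$ for unscaled utilities, if $n$ exceeds an absolute constant and $1+1/n\le\alpha\le n$.*

*Proof.* Arrange the agents in levels $0,\dots,L$. Level $t$ has $n_t$ agents, and $P_t=n_0+\dots+n_t$. Each agent owns one good, which has the same level as she does. She values her own good at $1$, each good of a lower level at $\alpha$, and all other goods at $0$. Giving each good to its owner is $(\alpha,0)$-EF.

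Fix an envy-free allocation. Let $\sigma$ be the least utility of an agent in level $0$. Let $s_t$ be the largest total amount of goods of levels at most $t$ contained in a single bundle. Then $s_0\ge\sigma$.

Every agent outside level $0$ has utility at least $\alpha\sigma$. Thus each agent of level at most $t$ holds an amount at least $\sigma$ of the goods of levels at most $t$. For $t<L$, some agent in level $t+1$ therefore holds an amount
$$y\le\delta_t:=(1-\sigma)P_t/n_{t+1}$$
of these goods. If she holds an amount $y'\le1$ of her own good, envy-freeness gives $\alpha y+y'\ge\alpha s_t$. Since also $s_{t+1}\ge y+y'$, we obtain
$$s_t\le1/\alpha+\delta_t,\qquad s_{t+1}\ge\alpha s_t-(\alpha-1)\delta_t\qquad(0\le t<L).\tag{1}$$

For parts (a) and (b), take a number $F\ge4$. Let $L$ be the number of integers $t\ge0$ with $F/\alpha^t\ge4$, and set $P_{t+1}=\lfloor F/\alpha^t\rfloor P_t$. Then
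$$4^L\le P_L\le P_0F^L\alpha^{-L(L-1)/2},\qquad \delta_t\le2\alpha^t/F,\qquad\alpha^{-L}<4/F.$$
By (1), $s_t\le s_{t+1}/\alpha+\delta_t$. Iterating this, and using the first inequality of (1) at $L-1$, yields
$$s_t\le(2L+4)\,\alpha^t/F\qquad(0\le t<L).\tag{2}$$
If the value of $F$ chosen below is less than $4$, the claimed bound is trivial.

**Part (a).** Take $F=\Phi(n,\alpha)$ and $P_0=1$. The definition of $\Phi$ gives $P_L\le n$, and so $2L\le\log_2n$. By (2), the agent in level $0$ obtains at most $(4+\log_2n)/F$.

**Part (b).** Take $F=\alpha^{-3/2}e^{\sqrt{2\ln\alpha\ln n}}$ and $P_0=\lfloor F\rfloor$. By AM–GM, $F\le n^{1/(L+1)}\alpha^{(L-2)/2}$, which gives $P_L\le n$. Scale all utilities. The benchmark has welfare at least $P_0$.

In an envy-free allocation, level $0$ contributes at most $2L+4$ by (2). The utilities in level $t+1$ have been divided by more than $\alpha P_t$, so the goods of lower levels contribute at most $1$ to the welfare of that level. Each of its at most $FP_t/\alpha^t$ agents holds at most $(2L+4)\alpha^{t+1}/F$ of her own good. This follows from (2) if $t+1<L$, and from $4\alpha^L/F>1$ otherwise. Each level thus contributes at most $2L+5$, and the total is $O(\log^2n)$.

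**Part (c).** Put
$$\rho=\tfrac1{10}\sqrt{\ln\alpha\ln n},\qquad\beta=2(e^\rho-1),\qquad T=\lfloor4\rho/\ln\alpha\rfloor+1.$$
Take $L=T+1$, $n_0=1$, $n_{t+1}=\lceil\beta P_t\rceil$ for $t<T$, and $n_{T+1}=P_T$.

Suppose that $\sigma\ge e^{-\rho}$. Then $\delta_t\le e^{-\rho}/2$ for $t<T$. By (1), the difference $s_t-e^{-\rho}/2$ grows by a factor of at least $\alpha$ at each of these steps. Hence
$$s_T\ge e^{-\rho}(1+\alpha^T)/2\ge e^{-\rho}\alpha^{T/2}>e^\rho .$$
But (1) also gives $s_T\le2-e^{-\rho}\le e^\rho$. This contradiction shows that $\sigma<e^{-\rho}$.

It remains to count the agents. For $t<T$ we have $P_{t+1}+1/\beta\le(1+\beta)(P_t+1/\beta)$. Also $\beta\ge2\rho$ and $1+\beta\le e^{2\rho}$. The number of agents is therefore
$$2P_T\le(2+1/\rho)\,e^{8\rho^2/\ln\alpha+2\rho}\le(2+1/\rho)\,n^{0.28}.$$
Since $1/\rho=O(\sqrt n)$, this is at most $n$ for large $n$. ∎

## 4 Indivisible and Mixed Goods

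Throughout this section, $k\ge1$ and $K=k+1$.

### 4.1 Upper Bound for EF$k$

**Theorem 4.1.** *For every $(\alpha,\ell)$-EF allocation $\mathcal A$ of indivisible goods, there is a complete EF$k$ allocation with loss $O((\ell+1)\log^8n)\,e^\Lambda$ relative to $\mathcal A$. For $k=1$, the loss is also $O((\ell+1)\log^5n)\,(\alpha n)^{2/3}$. The implied constants are absolute.*

A fraction of a bundle must now be imitated by a subset, and some agents may value that subset far more than proportionally. Our algorithm works in rounds with decreasing utility targets. In each round, the agents who have lost the most compete for subsets of the original bundles. All other agents are protected by choosing these subsets at random, using the following lemma.

**Lemma 4.2.** *Let $Z$ be a finite set and $p\in(0,1]$. Let $u$ be a non-negative additive function with $u(Z)\le1$ and $u(g)\le p$ for all $g\in Z$. Let $w_i$, for $i$ in a finite set $G$, be non-negative additive functions on $Z$. Then there is $S\subseteq Z$ such that*

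1. *for each $i\in G$, removing the at most $k$ goods of $S$ with largest $w_i$-weight leaves weight less than $1$; and*
2. $u(S)\ge p\big(u(Z)-(K+1)\sum_{i\in G}(p\,w_i(Z))^K\big)$.

*Proof.* If the bound in 2 is not positive, take $S=\emptyset$. Otherwise, include each good in $S$ independently with probability $p$. Let $Y_i$ be the sum of $w_i(g_1)\cdots w_i(g_K)$ over all ordered $K$-tuples of distinct goods of $S$.

If 1 fails for $i$, then weight at least $1$ remains after any $k$ or fewer goods are removed from $S$. Summing successively over $g_K,\dots,g_1$ then gives $Y_i\ge1$.

A fixed tuple lies in $S$ with probability $p^K$. Conditional on this event, the expectation of $u(S)$ is at most $Kp+p$. Hence $\mathbb E[u(S)Y_i]\le(K+1)p\,(p\,w_i(Z))^K$. So in some outcome, $u(S)(1-\sum_iY_i)$ is at least the bound in 2. That bound is positive, so in this outcome every $Y_i$ is less than $1$ and both conclusions hold. ∎

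Let $N^+=\{i:u_i(A_i)>0\}$, and normalize $u_i(A_i)=1$ for $i\in N^+$. Set
$$b=\lceil\ln n\rceil+3,\quad\varepsilon=1/b,\quad\Delta=5(\ell+1)b^3,\quad\Gamma=(K+1)b^3,\quad a=\ln\alpha+6\varepsilon,$$
and for $t\ge0$ set
$$\rho_t=t\varepsilon,\qquad R_t=\Delta e^{\rho_t},\qquad q_t=\lceil e^{\rho_t}\rceil,\qquad p_t=e^{4\varepsilon}/R_t .$$
Given the current allocation $\mathcal B$, a set is *safe* for agent $i$ if removing at most $k$ goods from it brings her value for it to at most $u_i(B_i)$. Subsets of safe sets are safe.

> **Algorithm 1: Carving in Rounds**
>
> Give each $i\in N^+$ her favorite good of $A_i$, and leave all other goods unallocated. Set $H_0=N$.
>
> For $t=1,2,\dots$, as long as $H_{t-1}\ne\emptyset$:
>
> 1. Let $c=c(t)$ be the least index in $\{0,\dots,t-1\}$ with $\Gamma\,|H_c|\,e^{K(a+\rho_c-\rho_t)}>1$.
> 2. While some $j\in N^+$ has $u_j(B_j)<1/R_t$ and fewer than $q_t$ agents hold a piece cut from $A_j$ in round $t$:
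>    - (i) Choose a set $S$ of unallocated goods of $A_j$ that satisfies $u_j(S)\ge1/R_t$ and is safe for every agent outside $H_c$.
>    - (ii) Let $S'\subseteq S$ be inclusion-minimal such that some agent in $H_c$ strictly prefers $S'$ to her bundle. One such agent releases her bundle and receives $S'$, which is called a *piece cut from $A_j$ in round $t$*.
> 3. Set $H_t=\{i\in N^+:u_i(B_i)<1/R_t\}$.

The index in Step 1 exists, because $c=t-1$ satisfies the inequality. Utilities never decrease, so $H_0\supseteq H_1\supseteq\cdots$.

**Lemma 4.3.** *Algorithm 1 is well defined, keeps $\mathcal B$ EF$k$, and stops after at most $b^2$ rounds. In every round,*
$$|H_t|\le e^{-\rho_t}|H_{c(t)}|.\tag{3}$$

*Proof.* We argue by induction along the execution. First consider the consequences of a successful Step 2(i).

The agent $j$ belongs to $H_{t-1}\subseteq H_c$ and prefers $S$ to her bundle, so $S'$ exists. By minimality, $S'$ is safe for all agents in $H_c$. It is safe for the others because $S$ is. Hence $\mathcal B$ stays EF$k$. Each good of $A_j$ is worth at most $u_j(B_j)<1/R_t$ to agent $j$, so minimality also gives
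$$u_j(S')<2/R_t.\tag{4}$$

Each iteration increases social welfare, so the round ends. At that point, for each $j\in H_t$, exactly $q_t$ agents of $H_c$ hold pieces cut from $A_j$ in this round. Each agent holds at most one piece, which proves (3). Since $e^{-b}n<1$, inequality (3) shows that no round with $t>b^2$ is reached.

It remains to show that Step 2(i) succeeds. Let $Z$ be the unallocated part of $A_j$. The allocated part consists of at most the initial good of $j$ and at most $q_s$ pieces from each round $s\le t$. By (4),
$$u_j(Z)\ge1-\frac1\Delta-\sum_{s=1}^t\frac{2q_s}{R_s}\ge1-\frac{1+4b^2}{\Delta}\ge1-\varepsilon.\tag{5}$$

Each agent $i\notin H_c$ lies in $H_{s-1}\setminus H_s$ for one $s\in\{1,\dots,c\}$. If $i\in N^+$, then $u_i(B_i)\ge1/R_s$, and we put $w_i(g)=\min\{1,R_su_i(g)\}$. If $i\notin N^+$, we put $w_i(g)=1$ when $u_i(g)>0$, and $w_i(g)=0$ otherwise. In both cases, conclusion 1 of Lemma 4.2 implies that $S$ is safe for $i$.

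Since $\mathcal A$ is $(\alpha,\ell)$-EF, we have $w_i(Z)\le\ell+\alpha R_s\le e^\varepsilon\alpha R_s$. Thus
$$p_t\,w_i(Z)\le p_t\,e^\varepsilon\alpha R_s=e^{a+\rho_{s-1}-\rho_t}\le(\Gamma|H_{s-1}|)^{-1/K},\tag{6}$$
where the last step uses the minimality of $c$. Summing over the agents gives
$$(K+1)\sum_{i\notin H_c}(p_t\,w_i(Z))^K\le(K+1)\,b^2/\Gamma=\varepsilon.$$
Every good of $Z$ is worth less than $1/R_t\le p_t\le1$ to $j$, so Lemma 4.2 applies. It gives a set $S$ that is safe outside $H_c$ and has $u_j(S)\ge p_t(1-2\varepsilon)$. This is at least $1/R_t$, because $\varepsilon\le1/4$ implies $1-2\varepsilon\ge e^{-4\varepsilon}$. ∎

The number of rounds actually used is controlled by a quadratic potential.

*Proof of Theorem 4.1.* The algorithm stops at the first $t$ with $H_t=\emptyset$, and its loss is then at most $R_t=\Delta e^\varepsilon e^{\rho_{t-1}}$. The envy-cycle procedure of Lipton et al. [2004] completes the allocation. It only rotates bundles along envy cycles and adds single goods to unenvied bundles, so it preserves EF$k$ and lowers no utility. It therefore suffices to bound $\rho_t$ whenever $H_t\ne\emptyset$.

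For such $t$, put $z_t=\ln(\Gamma|H_t|)\ge0$. For $t\ge1$, write $c=c(t)$ and $d=a+z_c/K$. Step 1 and (3) say that
$$\rho_t<\rho_c+d,\qquad z_t\le z_c-\rho_t.\tag{7}$$
Define
$$Q(\rho,z)=\rho^2+(a+z/K)\rho+2az+z^2/K.$$
This function increases in $z$ when $\rho,z\ge0$. By (7),
$$\begin{aligned}Q(\rho_t,z_t)\le Q(\rho_t,z_c-\rho_t)&=\rho_t(\rho_t-d)+2az_c+z_c^2/K\\&\le(\rho_c+d)\rho_c+2az_c+z_c^2/K=Q(\rho_c,z_c).\end{aligned}$$
Following the indices $t,c(t),c(c(t)),\dots$ down to $0$ gives
$$\rho_t^2\le2az_0+z_0^2/K,\qquad\text{where }z_0=\ln n+\ln\Gamma.\tag{8}$$

We may assume $K\le b^2$. Otherwise, running the algorithm with $K=b^2$ gives a stronger fairness guarantee and increases $\Lambda^2$ by at most $1$. We may also assume $\alpha\le n$, since otherwise the loss is at most $\Delta e^b=O(\Delta e^\Lambda)$. Under these assumptions, $\varepsilon z_0=O(1)$ and $\ln\alpha+(\ln n)/K\le\Lambda$. Expanding (8) now gives
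$$\rho_t^2\le(\Lambda+\ln\Gamma)^2+O(1).$$
The loss is therefore $O(\Delta\Gamma)e^\Lambda=O((\ell+1)\log^8n)\,e^\Lambda$.

For $k=1$ and any $\alpha$, note that $z_c\ge\rho_t$ by (7), and $z_c+\rho_c\le z_0$ by (3). Hence
$$\rho_t<\rho_c+a+z_c/2\le z_0+a-\rho_t/2.$$
So $\rho_t\le\frac23(z_0+a)$, and the loss is $O(\Delta\Gamma^{2/3})(\alpha n)^{2/3}$ with $\Gamma=3b^3$. ∎

Since $\Lambda\le(\ln n)/\sqrt K+\sqrt K\ln\alpha$, the loss is $\widetilde O(n^{1/\sqrt K})$ when $\alpha$, $k$ and $\ell$ are fixed.

### 4.2 Upper Bound for EFM

**Theorem 4.4.** *For every $(\alpha,\ell)$-EF allocation of mixed goods, there is a possibly partial EFM$_k$ allocation whose loss satisfies the bounds of Theorem 4.1 with $2\alpha$ in place of $\alpha$. In particular, the relative price of EFM is $\widetilde O(n^{2/3})$ for fixed $\alpha$ and $\ell$.*

*Proof.* Let each agent keep either the divisible or the indivisible part of her bundle, whichever she values more. This loses a factor of at most $2$, and the result is $(2\alpha,\ell)$-EF. Rename it $\mathcal A$, and rename $2\alpha$ as $\alpha$. Cut every divisible bundle into $r$ identical slices and regard the slices as indivisible goods.

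Run Algorithm 1 with one change. If $A_j$ consists of slices, let $S$ in Step 2(i) be any $\lceil r/R_t\rceil$ unallocated slices. For large $r$, this is at most a $p_t$ fraction of $A_j$, and (5) shows that enough slices are available. An agent $i\in N^+$ in $H_{s-1}\setminus H_s$, with $s\le c$, has
$$u_i(S)\le p_t\alpha\le1/R_s\le u_i(B_i)$$
by (6). An agent outside $N^+$ values $S$ at zero. So nobody outside $H_c$ envies $S$ at all, and the analysis of the loss is unchanged.

In the output, every bundle consists either of original indivisible goods only or of slices only. Bundles of the first kind are envied up to at most $k$ goods. By the minimality in Step 2(ii), bundles of the second kind are envied by at most the value of one slice.

Let $r\to\infty$. Pass to a subsequence on which the indivisible parts are constant and the divisible parts converge. The value of a slice tends to zero, so in the limit nobody envies a bundle with a nonzero divisible part. The EF$k$ inequalities and the utility guarantees do not depend on $r$ and pass to the limit. ∎

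### 4.3 Lower Bounds

In the following construction, a violation of EF$k$ by the last level of agents is amplified through the preceding levels.

**Theorem 4.5.** *Let $\alpha>1$, let $m\ge s>k$ be integers, and put $\gamma=\lceil s/(s-k)\rceil$. There is an instance with indivisible goods, scaled utilities, and at most*
$$16\,(6\gamma)^s\,(8\gamma m)^{\sqrt s\,e^{3/\sqrt s}}\tag{9}$$
*agents, with the following property. Some allocation that is both EF$(k+1)$ and $(\alpha,k)$-EF has at least $m/s$ times the welfare of every EF$k$ allocation.*

For fixed $k$, the choice $s=k+1$ gives the lower bound in the second row of Table 1.

*Proof.* **Level sizes.** There are levels $0,\dots,L+1$, with $n_t$ agents in level $t$. For $t\le L$, each agent in level $t$ owns $m_t$ goods, and $n_{t+1}=8n_tm_t$. Put
$$W=8(6\gamma)^s,\qquad n_0=Wm,\qquad m_0=h_1=m.$$
For $t\ge1$, define
$$m_t=\gamma h_t,\qquad h_{t+1}=\max\big\{s,\ \lceil e\,m_t(8/n_t)^{1/s}\rceil\big\}.$$
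Let $L$ be the first $t\ge1$ with $h_{t+1}=s$. We show below that it exists. Since $n_t\ge W$ and $m_t\ge s$, we have $s\le h_{t+1}\le m_t$.

**Utilities.** Each agent in level $t\ge1$ *lists* $h_t$ goods from each bundle owned in level $t-1$. Before scaling, the utilities are as follows.

- Each agent values each of her listed goods at $1$.
- An agent in level $t\le L$ values each of her own goods at $1/\gamma$.
- An agent in level $L+1$ owns one good. She values it at $\max\{s-k-1,(s-k)/\alpha\}$, which is less than $s-k$.
- One additional agent owns a single good $g^*$. She and all agents in levels $1,\dots,L+1$ value it at a large number $V$.

All other values are zero.

The benchmark gives each good to its owner. The bundle $\{g^*\}$ is a singleton. Apart from it, agents in levels at most $L$ envy no bundle. An agent in level $L+1$ lists exactly $s$ goods in each bundle of level $L$. So the benchmark is both EF$(k+1)$ and $(\alpha,k)$-EF.

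**Choice of the lists.** For $1\le t\le L$, we choose the lists so that the following holds.

> $(*)$ Select any $n_t/4$ or more bundles owned in level $t$, and any $s$ goods from each. Then at least half of the agents in level $t+1$ list all $s$ selected goods of at least one selected bundle.

Choose all lists independently and uniformly at random. A list contains $s$ given goods of its bundle with probability
$$\binom{h_{t+1}}s\Big/\binom{m_t}s\ge\Big(\frac{h_{t+1}}{e\,m_t}\Big)^s\ge\frac8{n_t}.$$
For a fixed selection, each agent therefore succeeds with probability at least $1-e^{-2}>3/4$. By Hoeffding's inequality, fewer than half succeed with probability at most $e^{-n_{t+1}/8}=e^{-n_tm_t}$. There are at most $2^{n_tm_t}$ selections, so lists satisfying $(*)$ exist.

**The cascade.** Fix an EF$k$ allocation. Call an agent *heavy* if she holds at least $s$ of her own goods. Call her *triggered* if some bundle contains at least $s$ of her listed goods.

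A triggered agent has utility at least $s-k$. Suppose that she holds neither $g^*$ nor a listed good. If her level is at most $L$, she must hold at least $\gamma(s-k)\ge s$ of her own goods, so she is heavy. In level $L+1$, this situation is impossible.

At most $n_tm_t+1\le n_{t+1}/4$ agents hold $g^*$ or a good of level $t$. So if half of level $t+1$ is triggered, then $t+1\le L$ and a quarter of that level is heavy. By $(*)$, half of level $t+2$ is then triggered.

A single heavy agent in level $0$ would trigger all of level $1$, because $h_1=m_0$. This would propagate to level $L+1$ and give a contradiction. Hence no agent in level $0$ is heavy.

Now scale the utilities. Level $0$ contributes at most $n_0(s-1)/m$ to the welfare. For large $V$, all other agents together contribute at most $2\le n_0/m$. The benchmark has welfare at least $n_0$, so the ratio is at least $m/s$.

**The number of agents.** Put $z_t=\ln(n_t/W)$ and $y_t=\ln(8m_t)$, both of which are positive. Then $z_{t+1}=z_t+y_t$. Before the recursion stops, rounding up costs a factor of at most $2$, so $m_{t+1}\le m_t(W/n_t)^{1/s}$. That is,
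$$y_{t+1}\le y_t-z_t/s\qquad(1\le t<L).$$

Consider the vector $v_t=(z_t,\sqrt s\,y_t)$ in the positive quadrant. The map $(z,y)\mapsto(z+y,\,y-z/s)$ stretches this vector by $\sqrt{1+1/s}$. It also rotates it towards the first axis by the angle $\arctan(1/\sqrt s)\ge\pi/(4\sqrt s)$. Decreasing the second coordinate while keeping it positive shortens the vector and rotates it further. The total rotation is less than $\pi/2$, so the recursion stops and $L\le2\sqrt s+1$.

Since $z_1\le2y_1$, we have $|v_1|\le\sqrt{s+4}\,y_1$. By Cauchy–Schwarz,
$$z_{L+1}=z_L+y_L\le\sqrt{1+1/s}\,|v_L|\le(1+1/s)^{L/2}\sqrt{s+4}\,y_1\le\sqrt s\,e^{3/\sqrt s}\,y_1,$$
where the last step uses $s\ge2$. Finally, $y_1=\ln(8\gamma m)$, and there are at most $2n_{L+1}=2We^{z_{L+1}}$ agents. This proves (9). ∎

We can now assemble the main theorem.

*Proof of Theorem 1.1.* Part (a) is Theorem 4.1. It also gives the upper bounds in (b), because $\Lambda=\Omega(\sqrt{\ln n})$ and the remaining factor is polylogarithmic.

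For the lower bounds, first cut each good in the instance of Theorem 3.2(b) into $r$ equal indivisible slices. The benchmark remains $(\alpha,0)$-EF. As $r\to\infty$, every limit point of EF$k$ allocations is envy-free. Hence, for every $k$ and $\ell$,
$$\ln\mathsf{RP}_{{\rm EF}k}(n,\alpha,\ell)\ge\sqrt{2\ln\alpha\ln n}-O(\ln\ln n).$$
This is $\Omega(\Lambda)$ when $k\ge(\ln n)/20$, and $(1-o(1))\Lambda$ when $k/\ln n\to\infty$.

For $k\le(\ln n)/20$, apply Theorem 4.5 with $s=2k$ and the largest $m$ for which (9) is at most $n$. Here $\gamma=2$ and $12^s\le n^{1/4}$. So $\ln(m/s)=\Omega((\ln n)/\sqrt k)=\Omega(\Lambda)$.

Finally, suppose that $k\to\infty$ and $k=o(\ln n)$, so that $\Lambda=(1+o(1))(\ln n)/\sqrt k$. Take $s=k+\lceil\eta k\rceil$ for a fixed $\eta>0$. Then $\gamma$ is bounded, and the same choice of $m$ gives $\ln(m/s)\ge(1-o(1))\Lambda/\sqrt{1+\eta}$. Let $\eta\to0$.

All of these instances have scaled utilities, so the bounds hold in both settings. ∎

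The last two lower bounds in Table 1 are elementary. They use objecting agents of the kind found in the hardness reductions of Barman et al. [2019] and Bu et al. [2022].

**Proposition 4.6.** *Let utilities be unscaled and $\alpha>1$. The relative prices of EF1 and EFM are $\Omega(\sqrt n)$ against each of the benchmarks $(\alpha,1)$ and $(1,2)$. The relative prices of EFX and EFXM are at least $n-1$ against the benchmark $(1,1)$.*

*Proof.* All goods are indivisible, and unspecified values are zero. Agent $1$ owns $m$ goods and values each at $1$.

For the first claim, add one agent for each pair of these goods. She values both at $1$ and owns a private good worth $1/\alpha$. The ownership allocation is EF2 and $(\alpha,1)$-EF. In an EF1 allocation, agent $1$ holds at most one of her goods, since otherwise EF1 fails for the agent of some pair. We can take $m=\Omega(\sqrt n)$.

For the second claim, take $m=n-1$ and add one agent for each good. She values that good at $2$ and owns a private good worth $1$. The ownership allocation is EF1. If agent $1$ holds two of her goods $g$ and $g'$, then the agent of $g$ still envies her after $g'$ is removed. So an EFX allocation gives agent $1$ at most one of them. ∎

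## 5 Conclusion and Future Work

Measured against an almost envy-free benchmark, fairness notions with the same classical price behave very differently. For unscaled additive utilities and the fixed parameters of Table 1, exactness has a subpolynomial cost for divisible goods, a polynomial but sublinear cost for EF$k$ and EFM, and a linear cost for EFX. Two questions remain.

**Exact Exponents.** What is the relative price of EF1 against EF2? We have placed it between $\Omega(n^{1/2})$ and $\widetilde O(n^{2/3})$ for unscaled utilities. The leading constant of the exponent in Theorem 1.1(b) is also undetermined when $k=\Theta(\ln n)$.

**Computation and Completeness.** Theorem 3.1 needs only one linear market equilibrium, but we have not bounded the running time of Algorithm 1 by a polynomial. Also, the EFM allocation of Theorem 4.4 may be partial. We leave open which of its guarantees survive when all mixed goods must be allocated.
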